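\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\fb}{\mathbf{e}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{The Monte Carlo Barrier for Variable-Input Operator Networks}
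\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many operator networks handle variable sensors at linear cost by letting the sensors communicate only through pooled sums. We determine how much accuracy this gives up. Consider $C^s$ inputs in dimension $d\ge2$, observed at $m$ random sensors. We prove that a network with $N\le m$ pooled sums of logarithmic precision has error at least $m^{-1/2}N^{-s/d}$, up to logarithmic factors. This holds at any depth, for arbitrary feature maps and for every non-constant target with a continuous gradient, and it applies to the Darcy, Allen-Cahn and Navier-Stokes solution operators. For linear quantities of interest, one pooling layer attains the bound, whereas one self-attention layer of constant width attains the optimal rate $m^{-1/2-s/d}$, again up to logarithms. If the sensor density is unknown, the error of a pooled network stays bounded below however many sensors are used. The main bound is false in dimension one.
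\end{abstract}

\section{Introduction}
A partial differential equation (PDE) defines an operator that takes a coefficient or an initial condition to the solution. Operator learning approximates such maps by neural networks. In practice the input function is known only through its values at finitely many \emph{sensors}. DeepONets \cite{deeponet} and Fourier neural operators \cite{FNO}, in their standard forms, need the sensors to be fixed or to lie on a grid, which measured data rarely do.

Prasthofer, De Ryck and Mishra \cite{VIDON} removed this restriction with the Variable-Input Deep Operator Network (VIDON). It computes features of each sensor separately and then averages them. Unlike self-attention, it never compares two sensors, so its cost for $m$ sensors is $O(m)$ rather than $O(m^2)$. The same device, which we call \emph{pooling}, is repeated over many layers in Galerkin transformers \cite{cao}, in attention with inducing points \cite{lee,perceiver} and in Transolver \cite{transolver}. Pooling is known to suffice for universal approximation \cite{VIDON,LLS,WM}.

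Its effect on accuracy is less clear. The error bounds of \cite[Theorems 3.3--3.5]{VIDON} for the Darcy, Allen-Cahn and Navier-Stokes equations all contain the Monte Carlo factor $m^{-1/2}$, however smooth the input is. The data allow more. For example, $m$ values of a $C^s$ function of $d$ variables determine its integral at the rate $m^{-1/2-s/d}$ \cite{bakhvalov,leluc}. The loss could come from the proofs, from the use of a single layer, or from the absence of interactions between sensors. In the first two cases, better features or more depth would remove it at no cost in width.

We show that it comes from the absence of interactions. In Section \ref{sec:2} we define a class of \emph{pooled networks} that is restricted only by the number $N$ of sums and by their precision. In Section \ref{sec:3} we prove that, for $d\ge2$ and $N\le m$, their error is at least
\begin{equation}\label{eq:law}
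m^{-1/2}N^{-s/d}
\end{equation}
up to logarithmic factors. The bound applies to each individual target with a continuous gradient, including quantities computed from the three PDEs above. It is attained by one layer for linear quantities of interest, and by two layers for smooth nonlinear ones when $N\ge m^{d/2s}$. A pooled network therefore needs almost one sum per sensor to use its data fully. For linear quantities, self-attention does so with constant width. We also treat unknown sensor densities and dimension one. All proofs are in the supplementary material ({\bf SM}).

\section{Pooled operator networks}\label{sec:2}
\paragraph{Setting.} Let $\T^d=\R^d/\Z^d$ and $s>0$. The inputs range over a H\"older ball $\cX=\{u:\|u-\bar u\|_{C^s(\T^d)}\le R\}$, where $\bar u\in C^s(\T^d)$ and $R>0$. Unless stated otherwise, the sensors $x_1,\dots,x_m$, $m\ge2$, are independent and uniform on $\T^d$. A network $\cN$ receives $\cE_m(u)=((x_j,u(x_j)))_{j\le m}$. For a \emph{quantity of interest} $F:\cX\to\R$ and $q\in\{1,2\}$, its error is
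\[
\err_q(\cN)=\sup_{u\in\cX}\big(\E|\cN(\cE_m(u))-F(u)|^q\big)^{1/q}.
\]
For an operator $\cG:\cX\to L^2(\T^d)$ we replace the absolute value by the $L^2$ norm. A lower bound for $F=\langle\cG(\cdot),w\rangle$, with a fixed $w\in L^2$, gives one for $\cG$ by the Cauchy-Schwarz inequality.

\begin{definition}\label{def:regular}
We call $F$ \emph{regular} if there is a continuous map $v\mapsto g_v$ from $(\cX,\|\cdot\|_\infty)$ to $C(\T^d)$ such that, for each $v\in\cX$,
\[
F(u)-F(v)=\int_{\T^d}g_v\,(u-v)\,dx+o(\|u-v\|_\infty)\qquad\text{as }u\to v\text{ in }\cX.
\]
We call $F$ \emph{smooth} if, in addition, the remainder is bounded by $C\|u-v\|_\infty^2$ for all $u,v\in\cX$.
\end{definition}

\paragraph{Pooling.} We allow any computation at a single sensor and any computation on sums that have already been formed.

\begin{definition}\label{def:pooled}
A \emph{pooled network} of width $N$ and precision $b$ computes, for $\ell=1,\dots,N$,
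\begin{equation}\label{eq:pooled}
S_\ell=\sum_{j=1}^m\varphi_\ell\big(j,x_j,u(x_j);S_1,\dots,S_{\ell-1}\big)\in\Z/2^b\Z
\end{equation}
and returns $\rho(S_1,\dots,S_N)$. The features $\varphi_\ell$ are arbitrary Borel maps. The decoder $\rho$ is an arbitrary map into $\R$ or $L^2(\T^d)$. Both may depend on $m$ and on the target.
\end{definition}

The network is \emph{symmetric} if the features do not depend on the index $j$. It has $k$ \emph{layers} if the sums split into $k$ consecutive groups whose features depend only on the sums of earlier groups. The width counts the sums of all layers together, and the depth can be as large as $N$.

\paragraph{Precision.} Each $S_\ell$ is a $b$-bit accumulator. Sums of $m$ fixed-point numbers with $b_0$ bits are represented exactly when $b=b_0+\lceil\log_2m\rceil$. Some limit on precision is necessary, since the digits of one exact real sum can hold an arbitrarily fine histogram of the pairs $(x_j,u(x_j))$. Corollary \ref{cor:vidon} shows how bounds on the network can take the place of this limit.

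\paragraph{Examples.} A head of VIDON returns
\begin{equation}\label{eq:head}
\nu=\frac{\sum_je^{a_j}v_j}{\sum_je^{a_j}},
\end{equation}
where the score $a_j\in\R$ and the value $v_j\in\R^p$ depend only on $(x_j,u(x_j))$. With $H$ heads this makes $H(p+1)$ sums. The rest of the branch net and the trunk net belong to $\rho$. In deep sets \cite{zaheer} and in the linear-cost layers of \cite{cao,lee,perceiver,transolver}, the hidden state of a sensor depends only on its own data and on earlier sums. In fixed-point arithmetic, stacks of these layers with a pooled readout therefore have the form \eqref{eq:pooled}. For latent-token models, $N$ is of order depth $\times$ tokens $\times$ channels. Attention among latent tokens is free, because it is a computation on earlier sums. Attention among the sensors themselves, neighbour searches and mesh-based quadrature weights are not provided by the model.

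\paragraph{Related work.} Lower bounds on the latent dimension of set networks are proved in \cite{wagstaff,syed}. They concern universality over all continuous set functions. Zweig and Bruna \cite{ZB} separate a single pooling step from pairwise interactions, for analytic activations and a specially built high-dimensional target. Lower bounds in operator learning concern the dimension of the output \cite{LMK} or the worst operator in a large class \cite{LS}. None of these constrains a target such as $\int u$, which a single average approximates consistently. Measuring width at logarithmic precision follows work on transformers such as \cite{SHT}.

Our upper bounds rest on the classical method of control variates. The rate $m^{-1/2-s/d}$ and the use of bumps with random signs are due to Bakhvalov \cite{bakhvalov}. Portier and Segers \cite{PS} obtained the rate \eqref{eq:law} for integration with $N$ control variates, and \cite{leluc,blanchet} reach the optimal rate from independent samples with local estimators. Our main contribution is the converse statement that no use of $N$ adaptive sums does substantially better. We know of no earlier lower bound of this kind, even for one layer.

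The proof draws on several known ideas. Lemma \ref{lem:character} is in the spirit of the gap-Hamming and gap-majority theorems of communication complexity \cite{CR,SY}. The role of characters parallels the discrepancy bound for parity decision trees in \cite{besselman}. Passing from information to Hellinger distance is as in \cite{BJKS}, and the near invariance of sums of small entropy goes back to \cite{KV}. Lemma \ref{lem:radon} combines the smoothing of the Radon transform, familiar from velocity averaging \cite{GLPS}, with a maximal estimate of the type introduced by C\'ordoba \cite{cordoba}. Both lemmas are proved in full.

\section{Rigorous analysis of pooled networks}\label{sec:3}
\paragraph{The Monte Carlo barrier.} Our main result is the following lower bound ({\bf SM} \ref{proof:main}).

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $F:\cX\to\R$ be regular and not constant. There is $c>0$, depending only on $F$ and $\cX$, such that every pooled network $\cN$ of width $N$ and precision $b$ satisfies, with $B=\min(Nb,m)$,
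\begin{align}
\err_2(\cN)&\ge c\,m^{-1/2}B^{-s/d}\,\big(\log(4+2m/B)\big)^{-1-2s/d},\label{eq:main2}\\
\err_1(\cN)&\ge c\,m^{-1/2}B^{-s/d}\,(\log m)^{-3/2-3s/d}.\label{eq:main1}
\end{align}
\end{theorem}

Thus, improving on Monte Carlo by a factor $m^{-\delta}$ requires pooling $m^{\delta d/s-o(1)}$ bits, however they are distributed over the layers.

The proof has two parts. We perturb the input independently in slightly more than $B$ small cells, so that $F$ is close to a sum of independent contributions. First, if adaptive sums estimate this total well, then the contribution of some single cell is predicted by a single character, that is, by a product of unit complex numbers, one for each sensor in the cell ({\bf SM} Lemma \ref{lem:character}). Second, in dimension $d\ge2$, a product over $n$ sensors that barely depends on their positions cannot detect a shift of the input much smaller than $n^{-1/2}$ ({\bf SM} Lemma \ref{lem:radon}). Each cell thus keeps an uncertainty of Monte Carlo size.

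For VIDON itself we obtain a statement in exact arithmetic ({\bf SM} \ref{proof:vidon}).

\begin{corollary}\label{cor:vidon}
Let $d$ and $F$ be as in Theorem \ref{thm:main} and let $\kappa\ge1$. Let $\cN$ consist of $H$ heads \eqref{eq:head} with values in $\R^p$, followed by a decoder. Suppose that scores and values are bounded by $m^\kappa$ for inputs in $\cX$, and that the decoder is $m^\kappa$-Lipschitz for the maximum norm. Then
\[
\err_1(\cN)\ge c(F,\cX,\kappa)\,m^{-1/2}(Hp)^{-s/d}(\log m)^{-3/2-5s/d}.
\]
\end{corollary}

\paragraph{Sharpness.} The lower bound is attained by shallow networks ({\bf SM} \ref{proof:upper}).

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and let $F$ be smooth. There are $N_0,C$ such that, for $N_0\le N\le m/\log m$, some symmetric two-layer pooled network of width at most $N$ and precision at most $C\log m$ satisfies
\[
\err_2(\cN)\le C\big(m^{-1/2}N^{-s/d}+N^{-2s/d}\big).
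\]
If $F(u)=\int gu$ with $g\in C(\T^d)$, then one layer suffices and the term $N^{-2s/d}$ is absent.
\end{theorem}

For $d\ge2$ and up to logarithmic factors, \eqref{eq:law} is therefore the optimal error for every such linear $F\ne0$. It is also optimal for every non-constant smooth $F$ when $N\ge m^{d/2s}$. In these cases further depth gains at most logarithmic factors.

\paragraph{Self-attention.} In a self-attention head, sensor $j$ computes a query $q_j$, a key $k_j$ and a value $v_j$ from $(x_j,u(x_j))$. It then receives its own average $\sum_ie^{q_j\cdot k_i}v_i/\sum_ie^{q_j\cdot k_i}$. An \emph{attention network} consists of one layer of such heads, followed by one pooled sum whose feature may use the averages received. As before, the maps applied at a single sensor are unrestricted. We prove the following in {\bf SM} \ref{proof:attention}.

\begin{theorem}\label{thm:attention}
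Let $d\ge1$ and $F(u)=\int gu$ with $g\in C(\T^d)$. There is a symmetric attention network with two heads, vectors of dimension depending only on $s$ and $d$, and $O(\log m)$-bit entries, such that
\[
\err_2(\cN)\le C\,m^{-1/2}(m/\log m)^{-s/d}.
\]
\end{theorem}

For $d\ge2$ and $g\ne0$, \eqref{eq:main2} shows that a pooled network needs $Nb\ge m/(\log m)^{1+o(1)}$ to match this error. The separation already occurs for the mean value of the input.

This also affects the comparison of costs. Suppose that $s\ge d/2$, that $b=O(\log m)$, and that every feature is evaluated at every sensor, at total cost $mN$. Ignoring logarithms, accuracy $\varepsilon$ requires
\[
(mN)^{(d+2s)/4d}\ge m^{1/2}\min(N,m)^{s/d}\gtrsim\varepsilon^{-1},\qquad\text{so}\qquad mN\gtrsim\varepsilon^{-4d/(d+2s)}.
\]
The right-hand side is the cost $m^2$ of dense self-attention with the $m\approx\varepsilon^{-2d/(d+2s)}$ sensors that Theorem \ref{thm:attention} needs. At equal accuracy, dense pooling then saves nothing.

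\paragraph{Operators arising in PDEs.} We apply the results to the three equations studied in \cite{VIDON}.
\begin{itemize}
\item \emph{Darcy flow}, $d\ge2$. Let $\bar u=1$ and $R=1/2$, and let $f\ne0$ be smooth with mean zero. Set $\cG(u)=p$, where $-\nabla\cdot(u\nabla p)=f$ and $\int p=0$. Let $w=f$.
\item \emph{Allen-Cahn equation}, $d\ge2$. Let $\cX$ be any H\"older ball. Set $\cG(u)=v(T)$, where $\partial_tv=\Delta v+\epsilon^{-2}(v-v^3)$ and $v(0)=u$. Let $w=1$.
\item \emph{Navier-Stokes equations}, $d=2$. Let $\bar u=0$. Set $\cG(u)=v(T)$, where the vorticity solves $\partial_tv+\nabla\cdot(v\,\cK v)=\nu\Delta v$ and $v(0)=u$, with $\cK v=\nabla^\perp\Delta^{-1}(v-\int v)$. Let $w(x)=\cos2\pi x^{(1)}$.
\end{itemize}
Here $T,\epsilon,\nu>0$ are fixed and $x^{(1)}$ is the first coordinate. The next theorem is proved in {\bf SM} \ref{proof:pde}.

\begin{theorem}\label{thm:pde}
In each case, $F=\langle\cG(\cdot),w\rangle$ is smooth and not constant. Hence \eqref{eq:main2} and \eqref{eq:main1} hold for every pooled network approximating $\cG$ in $L^2(\T^d)$, and Theorem \ref{thm:upper} applies to $F$.
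\end{theorem}

The two evolution operators are strongly smoothing, so their outputs are described accurately by few basis functions. This does not lower the pooled width that is needed to read their inputs.

\paragraph{Unknown sensor density.} Real sensors are seldom known to be uniform. Let them form a Poisson process of intensity $m\varrho(x)$, where $1\le\varrho\le2$ is unknown. Write $\err_2^*$ for the error with an additional supremum over $\varrho$. For pooled networks, more sensors now eventually stop helping ({\bf SM} \ref{proof:density}).

\begin{theorem}\label{thm:density}
Let $d\ge1$ and let $F$ be regular and not constant. Every symmetric pooled network satisfies, for every $m$,
\[
\err_2^*(\cN)\ge c(F,\cX)\,(Nb)^{-1/2-s/d}.
\]
For $F(u)=\int gu$, the attention network of Theorem \ref{thm:attention} satisfies $\err_2^*\le C(m/\log m)^{-s/d}$.
\end{theorem}

The lower bound is Bakhvalov's rate for only $Nb$ well-placed sensors.

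\paragraph{Dimension one.} The assumption $d\ge2$ in Theorem \ref{thm:main} is necessary ({\bf SM} \ref{proof:one}).

\begin{proposition}\label{prop:one}
Let $d=1$, $s>2$, $\bar u=0$, $R=1$ and $F(u)=\int u$. There are symmetric pooled networks with $N,b=O(\log m)$ and $\err_2(\cN)\le C(m/\log m)^{-s/(s+2)}$.
\end{proposition}

The exponent exceeds $1/2$. Adaptive sums of small width can thus beat Monte Carlo on the line, and a proof of Theorem \ref{thm:main} has to use the geometry of the domain.

\section{Discussion}
Pooling lets an operator network accept variable sensors without comparing them. We have shown that, in two or more dimensions, it also holds the network to the Monte Carlo rate, improved only by the factor $N^{-s/d}$ that control variates provide. More depth, larger feature networks and attention among latent tokens do not remove this limit. The attention network that overcomes it uses only interactions within cells containing $O(\log m)$ sensors. This suggests placing a local interaction step before the pooling layers.

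The results have several limitations. Our upper and lower bounds differ by logarithmic factors. They do not determine the optimal error for nonlinear $F$ with $N<m^{d/2s}$, or for $d=1$. The upper bounds concern scalar quantities and count pooled sums, not trainable parameters. The cost comparison assumes dense evaluation: sparse features can be cheaper to evaluate, although they need the same width. Finally, the bounds are worst-case over a H\"older ball, so they leave room for faster rates on low-dimensional input families, and they do not address training.

\newpage
\appendix
\section{Notation and preliminaries}
\subsection{Notation}
The $C^s$ norm is the maximum of the supremum norms of all derivatives of order at most $\lceil s\rceil-1$ and of the H\"older seminorms, with exponent $s-\lceil s\rceil+1$, of the derivatives of top order. The ball $\cX$ is convex, and it is compact in $C(\T^d)$. Hence $F(\cX)$ is a bounded interval for regular $F$. To \emph{clip} an output is to project it onto this interval.

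Logarithms are natural and $\fb(y)=e^{2\pi iy}$. The constants $c,C>0$ may change from line to line and never depend on $m$, $N$ or $b$. We give $\Theta=\T\times[0,8]^2$ the uniform probability measure and write its elements as $\theta=(\alpha,\beta)$.

We use two standard facts about information. If $X_1,\dots,X_K$ are conditionally independent given $U$, and $W$ takes at most $M$ values, then
\begin{equation}\label{eq:info}
\textstyle\sum_kI(X_k;W\mid U)\le I(X_1,\dots,X_K;W\mid U)\le\log M.
\end{equation}
For probability vectors $p$ and $q$,
\begin{equation}\label{eq:hell}
\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\,\|\,q).
\end{equation}

\subsection{From adaptive sums to a single character}
Let $K\ge2$ and let $X_1,\dots,X_K$ be independent random elements of standard Borel spaces. Let $\theta_k$ and $Y_k$ be measurable functions of $X_k$, with $Y_k$ real and bounded. Put $\bA=(\Z/2^b\Z)^N$ and define $S\in\bA$ by
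\[
S_\ell=\sum_{k=1}^K\varphi_{\ell,k}(X_k;S_1,\dots,S_{\ell-1}),
\]
with measurable $\varphi_{\ell,k}$. For $\tau\in\bA$, set
\[
V_k^\tau=\big(\varphi_{\ell,k}(X_k;\tau_1,\dots,\tau_{\ell-1})\big)_{\ell\le N}\in\bA,\qquad
\cV=\E\,\Var\Big(\sum_kY_k\,\Big|\,S,\theta_1,\dots,\theta_K\Big).
\]

\begin{lemma}\label{lem:character}
For every $\omega>0$ there are $k\le K$, $\tau\in\bA$ and a character $\chi$ of $\bA$ such that
\[
\E\Big|\E\big[e^{i\omega Y_k}\chi(V_k^\tau)\,\big|\,\theta_k\big]\Big|^2\ge1-\frac{48Nb+12\omega^2\cV}{K}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale.} Induction on $\ell$ shows that
\begin{equation}\label{eq:leaf}
S=\tau\quad\Longleftrightarrow\quad\textstyle\sum_kV_k^\tau=\tau.
\end{equation}
For $J\subset\{1,\dots,K\}$, let $R_J=\sum_{k\in J}V_k^S$ and
\[
\mu_J(\tau,r)=\E\Big[\sum_{k\in J}Y_k\,\Big|\,\theta_J,\ \sum_{k\in J}V_k^\tau=r\Big].
\]
We set $\mu_J(\tau,r)=0$ if the event has conditional probability zero. The function $\mu_J$ on $\bA^2$ depends only on $\theta_J=(\theta_k)_{k\in J}$. By \eqref{eq:leaf}, once $X_{J^c}$ is fixed, the event $S=\tau$ just prescribes the value of $\sum_{k\in J}V_k^\tau$. By independence,
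\[
M_J:=\E\Big[\sum_kY_k\,\Big|\,S,\theta_J,X_{J^c}\Big]=\sum_{k\notin J}Y_k+\mu_J(S,R_J).
\]
For $k\notin J$, write $J'=J\cup\{k\}$ and
\begin{equation}\label{eq:D}
D_{J,k}=M_J-M_{J'}=Y_k+\mu_J(S,R_J)-\mu_{J'}(S,R_J+V_k^S).
\end{equation}
Remove the elements of $\{1,\dots,K\}$ one at a time, in any fixed order. Along this chain $M_J$ is a martingale that runs from $\E[\sum_kY_k\mid S,\theta_1,\dots,\theta_K]$ to $\sum_kY_k$. The expected squares of its increments therefore add up to $\cV$. Let $\mathrm{avg}_j$ denote the average over pairs $(J,k)$ with $|J|=j$ and $k\notin J$. Averaging over all orders gives $\sum_{j=0}^{K-1}\mathrm{avg}_j\,\E D_{J,k}^2=\cV$.

\emph{Step 2: choice of $(J,k)$.} Define
\[
I_0=I(X_k;S,R_J\mid\theta_J),\qquad I_1=I(X_k;S,R_{J'}\mid\theta_{J'}).
\]
Apply \eqref{eq:info} with $J$ fixed and $k$ ranging over $J^c$, and then with $J'$ fixed and $k$ ranging over $J'$. Since $\log|\bA^2|\le2Nb$, this gives
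\[
\mathrm{avg}_j\,I_0\le\frac{2Nb}{K-j},\qquad\mathrm{avg}_j\,I_1\le\frac{2Nb}{j+1}.
\]
At least $K/4$ integers $j$ lie in $[K/4,3K/4]$. Averaging over them, we find a pair $(J,k)$, fixed from now on, with
\[
\eta:=I_0+I_1+\omega^2\E D_{J,k}^2\le(16Nb+4\omega^2\cV)/K.
\]

\emph{Step 3: translation acts almost as a phase.} Consider three random probability vectors on $\bA^2$:
\begin{itemize}
\item $p$, the law of $(S,R_J)$ given $(X_k,\theta_J)$;
\item $p_0$, the law of $(S,R_J)$ given $\theta_J$;
\item $p_1$, the law of $(S,R_{J'})$ given $\theta_{J'}$.
\end{itemize}
Let $(Uf)(\tau,r)=f(\tau,r+V_k^\tau)$. This is a unitary operator on $\ell^2(\bA^2)$ that depends only on $X_k$. As $R_{J'}=R_J+V_k^S$, the law of $(S,R_{J'})$ given $(X_k,\theta_J)$ is $U^{-1}p$. Thus $I_0=\E\,\mathrm{KL}(p\|p_0)$ and $I_1=\E\,\mathrm{KL}(p\|Up_1)$.

Define the unit vectors $f_0=\sqrt{p_0}\,e^{i\omega\mu_J}$ and $f_1=\sqrt{p_1}\,e^{i\omega\mu_{J'}}$. Pointwise on $\bA^2$,
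\[
|e^{i\omega Y_k}f_0-Uf_1|\le|\sqrt{p_0}-\sqrt p|+\omega\sqrt p\,|Y_k+\mu_J-U\mu_{J'}|+|\sqrt p-\sqrt{Up_1}|.
\]
By \eqref{eq:hell} and \eqref{eq:D}, $\E\|e^{i\omega Y_k}f_0-Uf_1\|_2^2\le3\eta$. Equivalently,
\begin{equation}\label{eq:inner}
\mathrm{Re}\,\E\langle e^{i\omega Y_k}f_0,Uf_1\rangle\ge1-3\eta/2.
\end{equation}

\emph{Step 4: Fourier transform.} Let $\hat f(\tau,\chi)=|\bA|^{-1/2}\sum_rf(\tau,r)\chi(r)$, and let $\Lambda_{\tau,\chi}=\E[e^{i\omega Y_k}\chi(V_k^\tau)\mid\theta_k]$. Both $f_0$ and $f_1$ are functions of $\theta_{J'}$, and $X_k$ is independent of $\theta_J$. By Parseval and Cauchy-Schwarz,
\[
\Big|\E\big[\langle e^{i\omega Y_k}f_0,Uf_1\rangle\,\big|\,\theta_{J'}\big]\Big|^2
=\Big|\sum_{\tau,\chi}\hat f_0\,\overline{\hat f_1}\,\Lambda_{\tau,\chi}\Big|^2
\le\sum_{\tau,\chi}|\hat f_0|^2|\Lambda_{\tau,\chi}|^2.
\]
The weights $|\hat f_0|^2$ add up to one and depend only on $\theta_J$, which is independent of $\theta_k$. So the expectation of the right side is at most $\max_{\tau,\chi}\E|\Lambda_{\tau,\chi}|^2$. By \eqref{eq:inner}, that of the left side is at least $(1-3\eta/2)_+^2\ge1-3\eta$.
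\end{proof}

\subsection{Characters do not detect small shifts}
For a bounded Borel function $\psi$ on $[0,1]^2\times\T$, define the Radon-type transform
\[
\cR\psi(\alpha,\beta)=\int_{[0,1]^2}\psi(x,\alpha+\beta\cdot x)\,dx.
\]
For a function $Z$ on $\Theta$ and a given $t>0$, write $Z^\pm(\alpha,\beta)=Z(\alpha\pm t,\beta)$. These have the same distribution as $Z$.

\begin{lemma}\label{lem:radon}
There is an absolute constant $C_1$ with the following property. Let $n\ge1$ and $t>0$, let $\chi_1,\dots,\chi_n:[0,1]^2\times\T\to\mathbb C$ be Borel with $|\chi_j|\le1$, and let $Z=\prod_j\cR\chi_j$. Then
\[
\E|Z^+-Z^-|\le C_1\Big(t\sqrt n+\log(n+2)\,\E\big(1-|Z|^2\big)\Big).
\]
\end{lemma}

\begin{proof}
Let $z_j=\cR\chi_j$, $\Gamma=\{|Z|^2\ge1/2\}$ and $\delta=\Prob(\Gamma^c)$. Then $\delta\le2\E(1-|Z|^2)$. The claim is trivial if $\delta>1/4$, so assume $\delta\le1/4$. On $\Gamma$, put $\zeta_j=z_j/|z_j|$ and define
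\[
\eta_j^2=\E\Big[\one_\Gamma\int|\chi_j(x,\alpha+\beta\cdot x)-\zeta_j(\theta)|^2dx\Big].
\]
The inner integral is at most $2-2|z_j|\le-\log|z_j|^2$. Hence $\sum_j\eta_j^2\le\log2\le1$.

\emph{Step 1: the phases $\zeta_j$ are nearly constant.} Draw $x$, $\theta$ and $\beta'$ independently and uniformly, and set $\theta'=(\alpha+(\beta-\beta')\cdot x,\beta')$. Then $(x,\theta')$ has the same law as $(x,\theta)$, and $\alpha'+\beta'\cdot x=\alpha+\beta\cdot x$. Comparing both phases with the value of $\chi_j$ at this common point gives
\[
\E\big[\one_\Gamma(\theta)\one_\Gamma(\theta')|\zeta_j(\theta)-\zeta_j(\theta')|^2\big]\le4\eta_j^2.
\]
Write $\theta\sim\theta'$ if $l:=|\beta_1-\beta_1'|\ge1$. In that case, the density of $\alpha'$ given $(\theta,\beta')$ is at least $\lfloor l\rfloor/l\ge1/2$. So for \emph{independent} uniform $\theta,\theta'$,
\[
\E\big[\one_\Gamma(\theta)\one_\Gamma(\theta')\one_{\theta\sim\theta'}|\zeta_j(\theta)-\zeta_j(\theta')|^2\big]\le8\eta_j^2.
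\]
For any $\theta,\theta'$, the set of $\theta''\in\Gamma$ with $\theta\sim\theta''\sim\theta'$ has measure at least $1-\frac14-\frac14-\delta\ge\frac14$. Averaging the triangle inequality over this set removes the factor $\one_{\theta\sim\theta'}$, at the cost of a factor $16$. Fixing a suitable $\theta'\in\Gamma$, we obtain a constant $\zeta_j^*$ of modulus one with $\E[\one_\Gamma|\zeta_j-\zeta_j^*|^2]\le C\eta_j^2$.

Let $f=\one_{\Gamma^c}$ and $v(x,y)=\E_\beta f(y-\beta\cdot x,\beta)$. Thus $v(x,y)$ is the fraction of the planes through $(x,y)$ whose parameter lies outside $\Gamma$. Substituting $y=\alpha+\beta\cdot x$, we get
\[
\iint|\chi_j-\zeta_j^*|^2(1-v)\,dx\,dy=\E\big[\one_\Gamma\,\cR|\chi_j-\zeta_j^*|^2\big]\le C\eta_j^2.
\]
With $W=\{v>1/2\}$ and $\psi_j=(\chi_j-\zeta_j^*)\one_{W^c}$, it follows that
\begin{equation}\label{eq:split}
\|\psi_j\|_{L^2}\le C\eta_j,\qquad|z_j-\zeta_j^*-\cR\psi_j|\le2\,\cR\one_W.
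\end{equation}

\emph{Step 2: smoothing.} Expand a bounded $\psi$ as $\sum_l\psi^{(l)}(x)\fb(ly)$. Then
\[
\cR\psi=\sum_l\fb(l\alpha)\int\psi^{(l)}(x)\fb(l\beta\cdot x)\,dx.
\]
By Parseval in $\alpha$ and Plancherel in $\beta\in\R^2$,
\begin{equation}\label{eq:smooth}
\E|(\cR\psi)^+-(\cR\psi)^-|^2\le\sum_{l\ne0}\frac{4\sin^2(2\pi lt)}{64\,l^2}\|\psi^{(l)}\|_{L^2}^2\le Ct^2\|\psi\|_{L^2}^2.
\end{equation}
The factor $l^{-2}$ is the Jacobian of $\beta\mapsto l\beta$, and this is why two space dimensions are needed.

\emph{Step 3: most planes almost avoid $W$.} We claim that
\begin{equation}\label{eq:avoid}
\E\min(1,n\,\cR\one_W)\le C\delta\log(n+2).
\end{equation}
Let $f_l(\beta)$ be the Fourier coefficients of $f$ in $\alpha$, extended by zero to $\R^2$. Then $\sum_l\|f_l\|_{L^2(\R^2)}^2=64\delta$. The Fourier coefficients of $v$ in $y$ are
\[
v_l(x)=\frac1{64}\int f_l(\beta')\fb(-l\beta'\cdot x)\,d\beta'.
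\]
Hence $v_0=\delta$, and $\|v_l\|_{L^2}\le|l|^{-1}\|f_l\|_{L^2}$ for $l\ne0$. Split $v=v^{\rm lo}+v^{\rm hi}$ into the frequencies $|l|\le n$ and $|l|>n$. The set $W$ is covered by $W^{\rm lo}=\{|v^{\rm lo}|>1/4\}$ and $W^{\rm hi}=\{|v^{\rm hi}|>1/4\}$. For the second set,
\[
n\,\E\,\cR\one_{W^{\rm hi}}=n|W^{\rm hi}|\le16n\|v^{\rm hi}\|_{L^2}^2\le C\delta/n.
\]
For the first, the substitution $\nu=l(\beta-\beta')$ gives
\[
v^{\rm lo}(x,\alpha+\beta\cdot x)=\delta+\int_{\R^2}H_\theta(\nu)\fb(\nu\cdot x)\,d\nu,\qquad
H_\theta(\nu)=\frac1{64}\sum_{0<|l|\le n}\frac{\fb(l\alpha)}{l^2}f_l(\beta-\nu/l).
\]
The $l$-th term is supported in $|\nu|\le12|l|$. By Cauchy-Schwarz and then Parseval in $\alpha$,
\begin{align*}
\E\|H_\theta\|_{L^1}^2&\le\int_{|\nu|\le12n}\frac{d\nu}{(1+|\nu|)^2}\cdot\E\int(1+|\nu|)^2|H_\theta|^2d\nu\\
&\le C\log(n+2)\sum_{l\ne0}l^{-4}(13l)^2\,l^2\|f_l\|_{L^2}^2\le C\delta\log(n+2).
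\end{align*}
So $\E\sup_x|v^{\rm lo}(x,\alpha+\beta\cdot x)|^2\le C\delta\log(n+2)$. By Markov's inequality, $\Prob(\cR\one_{W^{\rm lo}}>0)\le C\delta\log(n+2)$. This proves \eqref{eq:avoid}.

\emph{Step 4: conclusion.} Since $|z_j|\le1$, we have $|Z^+-Z^-|\le\min(2,\sum_j|z_j^+-z_j^-|)$. By \eqref{eq:split}, this is at most
\[
\sum_j|(\cR\psi_j)^+-(\cR\psi_j)^-|+2\sum_\pm\min\big(1,n(\cR\one_W)^\pm\big).
\]
By \eqref{eq:smooth}, the first sum has expectation at most $Ct\sum_j\eta_j\le Ct\sqrt n$. The second is bounded by \eqref{eq:avoid}.
\end{proof}

\subsection{A family of inputs}
Fix $\phi\in C_c^\infty((0,1)^d)$ with $\phi\ge0$ and $\int\phi=1$. For $\xi\in[0,1]^d$, let $\xi'$ denote its first two coordinates. If $d=1$, we only use $\beta=0$ and read $\beta\cdot\xi'$ as zero. Put
\[
\gamma(\theta)=\int\phi(\xi)\cos2\pi(\alpha+\beta\cdot\xi')\,d\xi.
\]
This function is continuous, $|\gamma|\le1$ and $\gamma(0)=1$. In particular, $c_0:=\E|\gamma|>0$ for $d\ge2$.

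Let $K$ be the $d$-th power of an integer. Divide a cube $Q\subset\T^d$ into $K$ equal cubic cells $Q_k$ of side $h$, with local coordinates $\xi\in[0,1)^d$. For $\theta\in\Theta^K$, $\sigma\in\{\pm1\}^K$ and $t\in(0,1/4]$, define
\begin{equation}\label{eq:family}
u_{\theta,\sigma}=u_*+Ah^s\phi(\xi)\sin2\pi(\alpha_k+t\sigma_k+\beta_k\cdot\xi')\quad\text{on }Q_k,
\end{equation}
and $u_{\theta,\sigma}=u_*$ outside $Q$.

\begin{lemma}\label{lem:local}
Let $F$ be regular and not constant, and let $\varepsilon>0$. There are $u_*$, $Q$ and $A,c>0$ such that, for all $K$ and $t$, the functions \eqref{eq:family} lie in $\cX$ and
\[
F(u_{\theta,\sigma})=F_0(\theta)+\lambda\Big(\sum_k\gamma(\theta_k)\sigma_k+e(\theta,\sigma)\Big).
\]
Here $\lambda$ does not depend on $(\theta,\sigma)$, $|\lambda|\ge c\,tK^{-1-s/d}$, and $\E_\sigma e(\theta,\sigma)^2\le\varepsilon^2K$ for every $\theta$ and uniform $\sigma$.
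\end{lemma}

\begin{proof}
By convexity of $\cX$,
\begin{equation}\label{eq:mvt}
F(u)-F(v)=\int_0^1\!\!\int g_{v+r(u-v)}\,(u-v)\,dx\,dr.
\end{equation}
Since $F$ is not constant and $g$ is continuous, there are $u_*$ with $\|u_*-\bar u\|_{C^s}<R$ and $x_*$ with $g_*:=g_{u_*}(x_*)\ne0$. The bumps in \eqref{eq:family} have disjoint supports, and their profiles have uniformly bounded derivatives of each order. Thus $\|u_{\theta,\sigma}-u_*\|_{C^s}\le CA$ for all $h\le1$, and we fix $A$ so that $u_{\theta,\sigma}\in\cX$.

Next, $\|u_{\theta,\sigma}-u_*\|_\infty\le Ah^s\|\phi\|_\infty$. We can therefore choose $Q\ni x_*$ so small that $|g_v-g_*|\le\varepsilon|g_*|$ on $Q$ for every $v$ in the convex hull of the functions \eqref{eq:family}.

Put $\lambda=g_*Ah^{s+d}\sin2\pi t$, which satisfies the stated bound. By the addition formula for the sine, $g_*\int u_{\theta,\sigma}$ equals $\lambda\sum_k\gamma(\theta_k)\sigma_k$ plus a function of $\theta$. Flipping one sign changes $u_{\theta,\sigma}$ only in $Q$, by at most $2Ah^{s+d}\sin2\pi t$ in $L^1$. By \eqref{eq:mvt}, it changes $F(u_{\theta,\sigma})-g_*\int u_{\theta,\sigma}$ by at most $2\varepsilon|\lambda|$. By the Efron-Stein inequality, the variance of this difference in $\sigma$ is at most $\varepsilon^2\lambda^2K$. We absorb its mean into $F_0$.
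\end{proof}

\section{Proofs of Section \ref{sec:3}}
\subsection{Proof of Theorem \ref{thm:main} (Monte Carlo barrier)}\label{proof:main}
\begin{proof}
Let $c_1=\min(1/4,c_0/(2C_1))$. Choose $c_2\in(0,1]$ so that, for $y\ge0$,
\begin{equation}\label{eq:c2}
2y+(C_1+1)y^2\ge c_0/2\quad\Longrightarrow\quad y^2\ge c_2.
\end{equation}
Apply Lemma \ref{lem:local} with $\varepsilon=\frac12\sqrt{c_2/48}$.

\emph{Step 1: parameters and conditioning.} Assume first that $B=Nb\le m$. Let $L=\log(4+2m/B)\ge1$, and let $K$ be the smallest $d$-th power with $K\ge192BL^2/c_2$. Then $B\le K\le CBL^2\le Cm$. Set
\[
n=\lceil2m/K\rceil,\qquad\omega=1/L,\qquad t=c_1/(L\sqrt n).
\]
We have $\log(n+2)\le L$ and $nK\le Cm$. Draw $\theta$ and $\sigma$ uniformly and independently of the sensors, run the network on $u_{\theta,\sigma}$, and put $Y_k=\gamma(\theta_k)\sigma_k$.

Call a cell \emph{light} if it contains at most $n$ sensors. At least $K/2$ cells are light. Let $\mathcal C$ consist of the assignment of sensor indices to cells, the positions of all sensors outside the light cells, and $(\theta_k,\sigma_k)$ for all cells that are not light. For a light cell, let $X_k$ consist of $\theta_k$, $\sigma_k$ and the local coordinates of its sensors. Given $\mathcal C$, these $X_k$ are independent, and their components are independent and uniform.

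The sums \eqref{eq:pooled} now have the form required by Lemma \ref{lem:character}, indexed by the light cells. The contribution of the remaining sensors depends only on earlier sums, and we add it to the term of one light cell. For fixed $\tau$, this multiplies $\chi(V_k^\tau)$ by a constant of modulus one, which does not affect the lemma. Write $\cV_{\mathcal C}$ for the value of $\cV$ given $\mathcal C$. The lemma provides a light cell $k$, an element $\tau$ and a character $\chi$ such that
\begin{equation}\label{eq:Dup}
\Delta:=1-\E|\Lambda|^2\le\frac{48B+12\omega^2\cV_{\mathcal C}}{K/2},\qquad\Lambda=\E\big[e^{i\omega Y_k}\chi(V_k^\tau)\mid\theta_k\big].
\end{equation}

\emph{Step 2: a lower bound for $\Delta$.} Up to a constant phase, $\chi(V_k^\tau)$ is a product of factors of modulus one, one for each sensor $j$ in $Q_k$. The factor of sensor $j$ is a function of $(x_j,u(x_j))$. By \eqref{eq:family}, it is a fixed Borel function of $\xi_j$ and of $\alpha_k+t\sigma_k+\beta_k\cdot\xi_j'\in\T$. Averaging this function over the last $d-2$ coordinates of $\xi_j$ gives a function $\chi_j$ as in Lemma \ref{lem:radon}. We add factors equal to one to have exactly $n$ of them. With $Z=\prod_j\cR\chi_j$, and up to a constant phase,
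\[
\Lambda=\tfrac12\big(e^{i\omega\gamma}Z^++e^{-i\omega\gamma}Z^-\big).
\]
Let $G=e^{i\omega\gamma}Z^+-e^{-i\omega\gamma}Z^-$. By the parallelogram identity,
\begin{equation}\label{eq:para}
\Delta=\E(1-|Z|^2)+\tfrac14\E|G|^2.
\end{equation}
Also $2i\sin(\omega\gamma)Z^+=G-e^{-i\omega\gamma}(Z^+-Z^-)$. Since $\omega|\gamma|\le1$,
\[
\omega|\gamma|-(1-|Z^+|^2)\le\omega|\gamma||Z^+|\le2|\sin\omega\gamma||Z^+|\le|G|+|Z^+-Z^-|.
\]
Take expectations and use \eqref{eq:para} and Lemma \ref{lem:radon}:
\[
\omega c_0\le\Delta+2\sqrt\Delta+C_1t\sqrt n+C_1L\Delta.
\]
Multiplying by $L$ gives $c_0/2\le2L\sqrt\Delta+(C_1+1)L^2\Delta$. By \eqref{eq:c2}, $\Delta\ge c_2/L^2$.

\emph{Step 3: the mean square error.} Together with \eqref{eq:Dup}, this gives
\[
12\cV_{\mathcal C}\ge c_2K/2-48BL^2\ge c_2K/4
\]
for every value of $\mathcal C$. So no function of $(S,\theta,\mathcal C)$ approximates $\sum_kY_k$ in $L^2$ to better than $\sqrt{c_2K/48}=2\varepsilon\sqrt K$. One such function is $(\rho(S)-F_0(\theta))/\lambda$. By Lemma \ref{lem:local} and the triangle inequality,
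\begin{equation}\label{eq:finish}
\err_2(\cN)\ge\big(\E|\rho(S)-F(u_{\theta,\sigma})|^2\big)^{1/2}\ge\varepsilon|\lambda|\sqrt K\ge c\,tK^{-1/2-s/d}.
\end{equation}
Since $tK^{-1/2}=c_1/(L\sqrt{nK})\ge c/(L\sqrt m)$ and $K\le CBL^2$, this proves \eqref{eq:main2}.

If $Nb>m$, we use Bakhvalov's argument. Take $\theta=0$, $t=1/4$, and the smallest $d$-th power $K\ge2m$. At least $K/2$ cells contain no sensor, and their signs remain independent and uniform given $\cE_m(u)$. The conditional variance of $\sum_k\sigma_k$ is thus at least $K/2\ge4\varepsilon^2K$. So \eqref{eq:finish} holds again, and it gives \eqref{eq:main2} with $B=m$.

\emph{Step 4: the mean error.} Let $r$ be odd. Split $rm$ sensors by index into $r$ groups of $m$, run $\cN$ on each group, and return the clipped median of the outputs. This is a pooled network of width $rN$ and precision $b$. By Markov's inequality, each run has error at most $4\,\err_1(\cN)$ with probability at least $3/4$. By Hoeffding's inequality, so does the median with probability at least $1-e^{-r/8}$. Applying \eqref{eq:main2} to the new network gives
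\[
4\,\err_1(\cN)+Ce^{-r/16}\ge c\,r^{-1/2-s/d}m^{-1/2}B^{-s/d}(\log m)^{-1-2s/d}.
\]
Take $r$ of order $C'\log m$. As $B\le m$, the term $Ce^{-r/16}$ is at most half of the right side if $C'$ is large. This proves \eqref{eq:main1}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:vidon} (VIDON)}\label{proof:vidon}
\begin{proof}
We simulate each head by pooled sums. First find $a^*=\lceil\max_ja_j\rceil$ by bisection, using $O(\log m)$ counts of the form $\sum_j\one_{a_j>a}$. Then sum $e^{a_j-a^*}$ and the entries of $e^{a_j-a^*}v_j$, rounding each term to accuracy $m^{-P}$. The exact denominator is at least $e^{-1}$. For large $P$, the head is therefore reproduced to within $Cm^{1+\kappa-P}$, and the output to within $Cm^{1+2\kappa-P}$. For a sufficiently large constant $P$, this is less than half of the right side of \eqref{eq:main1} for every $B\le m$. The simulating network has $N\le H(p+C\log m)$ and $b\le C\log m$, so $B\le CHp\log^2m$. Now apply \eqref{eq:main1}.
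\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} (Sharpness)}\label{proof:upper}
\begin{proof}
\emph{A local fit.} Let $P=2+2s/d$. Divide $\T^d$ into $K$ equal cubic cells $Q_k$. Let $\bp$ be the vector of an $L^2([0,1]^d)$-orthonormal basis of the polynomials of degree less than $s$, evaluated in the local coordinates of each cell. Cut every cell into $2J$ equal slabs along the first axis, and call them alternately \emph{even} and \emph{odd}. A sensor has the parity of its slab. This splits the sample without using the indices.

Let $G_k$ and $y_k$ be the averages of $\bp\bp^\top$ and $\bp u$ over the even sensors in $Q_k$. The least squares fit on $Q_k$ is $\hat u=\bp^\top G_k^{-1}y_k$. Let $\Omega$ be the event that every cell has at least $m/(2K)$ sensors, that at least a quarter of them have each parity, and that $G_k\succeq\frac14\mathrm{Id}$.

For large $J$, the mean of $\bp\bp^\top$ over the even slabs is at least $\frac34\mathrm{Id}$. Chernoff's bound for the counts and Hoeffding's inequality for the entries of $G_k$ give
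\[
\Prob(\Omega^c)\le CKe^{-cm/K}\le Cm^{-P}\qquad\text{if }K\le c'm/\log m,
\]
for a small constant $c'$. We clip all outputs, so $\Omega^c$ contributes at most $Cm^{-P/2}$ to $\err_2$. On $\Omega$, the fit reproduces polynomials of degree less than $s$ and is a bounded operator in the supremum norm. Taylor's theorem then gives
\begin{equation}\label{eq:fit}
\|u-\hat u\|_\infty\le CK^{-s/d}.
\end{equation}

\emph{Linear $F$.} Let $\mathrm{odd}_k[\cdot]$ denote the average over the odd sensors in $Q_k$. We return $K^{-1}\sum_kT_k$, where
\begin{equation}\label{eq:Tk}
T_k=K\int_{Q_k}g\hat u\,dx+\mathrm{odd}_k[g(u-\hat u)].
\end{equation}
Condition on the cells and parities of all sensors and on the positions of the even ones. This determines $\Omega$ and $\hat u$, and leaves the odd sensors independent and uniform on the odd slabs of their cells. On $\Omega$, by \eqref{eq:fit}, the conditional variance of the output is at most
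\[
K^{-2}\cdot K\cdot CK^{-2s/d}\cdot\frac{8K}{m}\le\frac{CK^{-2s/d}}{m}.
\]
The conditional bias is at most the largest difference between the mean of $g(u-\hat u)$ over the odd slabs of a cell and its mean over that cell. These functions are equicontinuous on each cell. So the bias is at most $m^{-P}$ if $J$ is large enough. No constant depends on $J$.

Each $T_k$ is determined by two counts and by the sums of $\bp\bp^\top$ and $\bp u$ over even sensors and of $gu$ and $g\bp$ over odd sensors. This makes $O(K)$ sums in one layer. On $\Omega$, $T_k$ is a uniformly Lipschitz function of the corresponding averages in a fixed neighbourhood of their values. Rounding each term to accuracy $m^{-P}$ therefore changes the output by $O(m^{-P})$, and it needs precision $O(\log m)$. Finally, take $K$ of order $cN$ with a small constant $c$. This is possible, and $m$ is large, if $N_0$ is large.

\emph{Smooth $F$.} The first layer computes the rounded fit. Let $v\in\cX$ be a closest point to it in the supremum norm. Then $v$ depends only on the even sensors, and $\|u-v\|_\infty\le CK^{-s/d}$ on $\Omega$. With $K$ further sums, a second layer computes
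\[
F(v)+K^{-1}\sum_k\mathrm{odd}_k[g_v(u-v)].
\]
The family $\{g_v\}$ is compact in $C(\T^d)$. By the argument above, this estimates $F(v)+\int g_v(u-v)$ with error $Cm^{-1/2}K^{-s/d}$. By smoothness, that quantity differs from $F(u)$ by at most $CK^{-2s/d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:attention} (Self-attention)}\label{proof:attention}
\begin{proof}
We may assume that $m$ is large. We implement \eqref{eq:Tk} with $K$ of order $c'm/\log m$. Let $z_j\in\Z^d$ be the index of the cell containing $x_j$. Let $\delta$ be a power of two of order $m^{-P-2}$, and let $y_j\in[0,1)$ be the first coordinate of $x_j$, rounded down to a multiple of $\delta$. With probability $1-O(m^{-P})$, the $y_j$ are distinct. In the two heads, sensor $j$ gives sensor $i$ the scores
\[
-\delta^{-2}|z_i-z_j|^2\qquad\text{and}\qquad-\delta^{-2}\big(2|z_i-z_j|^2+y_i\big).
\]
Up to terms depending only on $j$, which cancel in the softmax, these are inner products of queries and keys in $\R^{d+1}$ with $O(\log m)$-bit entries.

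The values of the first head are $\one_{\rm even}(1,\bp\bp^\top,\bp u)$ and $\one_{\rm odd}(1,gu,g\bp)$. Sensors in other cells have total weight at most $me^{-\delta^{-2}}$. After rounding, every sensor thus receives the average of these values over its own cell, to within $O(m^{-P})$. On $\Omega$, it can compute $T_k$ for its cell to the same accuracy.

The second head has values $y_i$. After rounding to accuracy $\delta/8$, its output is within $\delta/4$ of the smallest $y_i$ in the cell. So exactly one sensor in each cell finds the output within $\delta/2$ of its own $y_j$. That sensor contributes its rounded $T_k$ to the final sum, and the others contribute zero. We divide by $K$ and clip. By {\bf SM} \ref{proof:upper}, the error is at most $Cm^{-1/2}K^{-s/d}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pde} (PDE operators)}\label{proof:pde}
\begin{proof}
\emph{Darcy flow.} Let $p$ and $\tilde p$ be the solutions for $u,\tilde u\in\cX$. Testing each equation with the other solution gives
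\[
F(\tilde u)-F(u)=-\int(\tilde u-u)\nabla p\cdot\nabla\tilde p\,dx.
\]
The energy estimate gives $\|\nabla(\tilde p-p)\|_{L^2}\le C\|\tilde u-u\|_\infty$. So the expansion in Definition \ref{def:regular} holds with $g_u=-|\nabla p|^2$ and a quadratic remainder. By the Schauder estimate for equations in divergence form \cite[Section 8.11]{GT}, $\nabla p$ is bounded in $C^r$, uniformly over $\cX$, for $0<r<\min(s,1)$. Continuity of $u\mapsto\nabla p$ in $L^2$ therefore implies continuity in the supremum norm. Finally, $F(a)=F(1)/a$ for constant inputs $a$, and $F(1)>0$, so $F$ is not constant.

\emph{Allen-Cahn equation.} The maximum principle gives $|v|\le\max(1,\|u\|_\infty)$. By Gr\"onwall's inequality, the difference $e=\tilde v-v$ of two solutions satisfies $\|e\|_\infty\le C\|\tilde u-u\|_\infty$ on $[0,T]$. It solves
\[
\partial_te=\Delta e+\epsilon^{-2}(1-3v^2)e+O(e^2).
\]
Let $q$ solve $-\partial_tq=\Delta q+\epsilon^{-2}(1-3v^2)q$ with $q(T)=1$. Then $\frac d{dt}\int qe=O(\|e\|_\infty^2)$, so the expansion holds with $g_u=q(0)$ and a quadratic remainder. By Duhamel's formula, $q$ is continuous and depends Lipschitz continuously on $v$ in the supremum norm. By the maximum principle $q>0$, so $F$ is not constant.

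\emph{Navier-Stokes equations.} The maximum principle gives $|v|\le\|u\|_\infty$. The operator $\cK$ is a convolution with an integrable kernel, so $\cK$ and its adjoint $\cK^*$ are bounded in the supremum norm. Also $\|\nabla e^{\nu t\Delta}\|_{L^\infty\to L^\infty}\le Ct^{-1/2}$. We use the singular Gr\"onwall inequality \cite[Lemma 7.1.1]{henry}: if $y\ge0$ is bounded and $y(t)\le a+C\int_0^t(t-r)^{-1/2}y(r)\,dr$ on $[0,T]$, then $y\le C'a$. With Duhamel's formula, it gives $\|e\|_\infty\le C\|\tilde u-u\|_\infty$ for $e=\tilde v-v$. The same estimates show that the linear problem
\[
-\partial_tq=\nu\Delta q+\cK v\cdot\nabla q+\cK^*(v\nabla q),\qquad q(T)=w,
\]
has a solution that is uniformly bounded in $C([0,T];C^1)$ and depends Lipschitz continuously on $v$. Integration by parts gives
\[
\frac d{dt}\int qe\,dx=\int e\,\cK e\cdot\nabla q\,dx=O(\|e\|_\infty^2).
\]
So $F$ is smooth, with $g_u=q(0)$. For small $a$, the input $aw$ lies in $\cX$ and evolves by the heat equation. Hence $F(aw)=\frac a2e^{-4\pi^2\nu T}$, which is not constant.
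\end{proof}

\subsection{Proof of Theorem \ref{thm:density} (Unknown density)}\label{proof:density}
\begin{proof}
For $\mathrm{Re}\,z\le0$, let $\Phi(z)=\int_1^2e^{rz}dr$. This function is continuous, tends to zero at infinity, and satisfies $|\Phi(z)|<1$ unless $z=0$. The closure of its range is thus a compact subset of the unit disc that meets the unit circle only at $1$. Its diameter is $2\kappa$ for an absolute constant $\kappa<1$.

Apply Lemma \ref{lem:local} with $4\varepsilon^2=(1-\kappa^2)/(6\pi^2)$, $\theta=0$ and $t=1/4$. Let $K$ be the smallest $d$-th power with $K\ge96Nb/(1-\kappa^2)$. Draw uniform signs $\sigma_k$ and independent uniform $\varrho_k\in[1,2]$. Set $\varrho=\varrho_k$ on $Q_k$ and $\varrho=1$ outside $Q$, and condition on the sensors outside $Q$. Let $X_k$ consist of $\sigma_k$, $\varrho_k$ and the sensors in $Q_k$. These are independent. We apply Lemma \ref{lem:character} with $Y_k=\sigma_k$, constant $\theta_k$ and $\omega=\pi/2$.

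Up to a constant phase, $\chi(V_k^\tau)=\prod_{x_j\in Q_k}\tilde\chi(x_j,u(x_j))$ for some $\tilde\chi$ of modulus one. Let $u_\pm$ be the two possible inputs on $Q_k$. The exponential formula for Poisson processes shows that the mean of this product, given $\sigma_k=\pm1$ and $\varrho_k$, is $e^{\varrho_kz_\pm}$, where
\[
z_\pm=m\int_{Q_k}\big(\tilde\chi(x,u_\pm(x))-1\big)dx,\qquad\mathrm{Re}\,z_\pm\le0.
\]
Hence $|\E\,e^{i\omega\sigma_k}\chi(V_k^\tau)|=\frac12|\Phi(z_+)-\Phi(z_-)|\le\kappa$. Lemma \ref{lem:character} gives $48Nb+3\pi^2\cV\ge(1-\kappa^2)K$, so $\cV\ge4\varepsilon^2K$. As in \eqref{eq:finish}, $\err_2^*(\cN)\ge cK^{-1/2-s/d}$.

For the attention network, a sensor in a given cell now has each parity with probability at least $1/3$. The mean of $\bp\bp^\top$ for an even sensor is at least $\frac38\mathrm{Id}$. Both bounds exceed the thresholds $1/4$ in the definition of $\Omega$. So, if $c'$ was chosen small enough, the following still hold with probability $1-O(m^{-P})$: the event $\Omega$ occurs, there are at most $4m$ sensors, and the $y_j$ are distinct. In that case \eqref{eq:fit} gives $|T_k-K\int_{Q_k}gu|\le CK^{-s/d}$ for all $k$, which proves the claim.
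\end{proof}

\subsection{Proof of Proposition \ref{prop:one} (Dimension one)}\label{proof:one}
\begin{proof}
We arrange that nearby sensors agree on an integer, and then remove the sampling noise by rounding. Let $m$ be large and set
\[
K=\lceil(m/\log m)^{1/(s+2)}\rceil,\qquad h=100K\log m/m\le1/K.
\]
Consider the disjoint windows $W_k=[k/K,k/K+h)$, $0\le k<K$. Let $M$ be a power of two in $[8K,16K)$ and put $\Delta=4Mh$. Divide $\R/\Delta\Z$ into $M$ arcs of length $4h$. For the midpoint $\tau\in[0,\Delta)$ of an arc, let $q_\tau(y)=\lfloor(y-\tau)/\Delta\rfloor+m$. For $|y|\le1$, this is a nonnegative integer with $O(\log m)$ binary digits.

For a fixed set $I$ of windows, let $n_I$ be the number of sensors in their union. By Bernstein's inequality,
\begin{equation}\label{eq:round}
|n_I-mh|I||<mh/2
\end{equation}
with probability at least $1-2e^{-mh/(10K)}=1-2m^{-10}$. Fix $u$. With probability $1-O(m^{-9})$, \eqref{eq:round} holds for every single window and, for every midpoint $\tau$ and every digit, for the set of $k$ such that this digit of $q_\tau(u(k/K))$ is one. We work on this event.

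The network first finds a rarely visited arc. Starting from $\R/\Delta\Z$, it counts the window sensors whose value modulo $\Delta$ lies in each half of the current interval, and keeps the half with fewer. After $\log_2M$ steps, it has an arc that holds at most $\frac32mhK/M<mh/2$ sensors. Let $\tau$ be its midpoint.

Since $|u'|\le1$, each $u(W_k)$ is an interval of length at most $h$. If it met $\tau+\Delta\Z$, the values of all sensors in $W_k$ would lie in the arc, and there are more than $mh/2$ of them. So $q_\tau(u(\cdot))$ is constant on each window.

For each digit, the network now counts the window sensors for which that digit of $q_\tau(u(x_j))$ is one. By \eqref{eq:round}, dividing by $mh$ and rounding gives exactly the number of windows with that digit equal to one. This determines $\sum_kq_\tau(u(k/K))$, and hence $K^{-1}\sum_ku(k/K)$ to within $\Delta$. The latter rule integrates trigonometric polynomials of degree less than $K$ exactly. By Jackson's theorem, it is within $CK^{-s}$ of $\int u$. After clipping, the error is at most
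\[
C\big(K^{-s}+K^2\log m/m+m^{-4}\big)\le C(m/\log m)^{-s/(s+2)}.
\]
The network has used $O(\log m)$ counts, each with $O(\log m)$ bits.
\end{proof}

\end{document}
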